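# Tipping the Crowd: Correlated Equilibria of Parimutuel Wagering with a High Roller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the house earn more by sending bettors private tips that say nothing about the event? We study correlated equilibria, with money on both outcomes, of Bayraktar and Munk's two-outcome game between a diffuse crowd and one atomic bettor. Under their assumptions the Nash equilibrium is unique. If the atomic bettor abstains in it, tips change nothing. If she stakes part but not all of her budget, an arbitrarily small addition to the crowd preserves the Nash equilibrium and makes tips profitable.

Our main theorem concerns takes too high for any Nash equilibrium with betting, and any crowd that is not unanimously certain. We find an explicit inequality that is necessary for tips to sustain betting. It is also sufficient when the atomic bettor is certain of the outcome or may back only one outcome. Without either restriction, tips sustain betting at some such take exactly when her belief lies outside the crowd's range of beliefs. For suitable crowds, tips beat the best Nash revenue over all takes by an arbitrarily large factor.

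## 1. Introduction

The organizer of a parimutuel pool, the *house*, keeps a fraction $1-\kappa$ of all wagers and divides the rest among the winning tickets. Bayraktar and Munk [2] model such a pool as a game between a continuum of *diffuse* bettors and one *atomic* bettor, the high roller. When the diffuse beliefs have a continuous positive density and $\kappa>1/2$, they prove that there is exactly one Nash equilibrium. The house then seems to have just one decision to make, the size of its take.

A house that runs betting accounts can also send each customer a private suggestion. Suppose that these *tips* come from a publicly known lottery that is independent of the event. They change nobody's opinion about who will win, and anyone may ignore them. Can they raise revenue?

The answer depends on the high roller. If she abstains in the Nash equilibrium, every tip scheme that is obeyed reproduces that equilibrium. If she bets without exhausting her budget, this rigidity can be destroyed by an arbitrarily small change in the crowd (Theorem 4.1).

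Tips can even create a pool. Let the diffuse bettors' probabilities for Outcome 1 range over $[\ell,h]$. No Nash equilibrium has betting when $\kappa(1+h-\ell)<1$, however rich or confident the high roller is. Our main result, Theorem 4.2, describes how far tips move this boundary. It gives the exact new boundary if the high roller is certain of the outcome, or if she may back only one outcome. Otherwise it gives explicit bounds on both sides. When $\ell<h<1$, the necessary condition is asymptotically sharp as her belief approaches $h$ (Corollary 4.3).

For instance, let every diffuse bettor regard the event as a fair coin, and let the high roller be sure of Outcome 1. Without tips, no positive take supports betting. With tips, every take below about $18.7\%$ does, and identical bettors willingly take opposite sides.

The mechanism is price discrimination. The high roller holds back because her bet spoils her own odds, so she keeps a surplus. All tickets on an outcome pay equally in any one pool. When turnout is random, however, different bettors can face different *average* odds. The house uses this to pass part of her surplus to bettors who would otherwise stay home.

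Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 contains the results, and Section 5 gives examples. The longer proofs are in Appendices A–C.

## 2. Related Literature

Isaacs [8] solved the problem of a single large bettor. Watanabe [16] and Ottaviani and Sørensen [13] studied a continuum of small bettors, and Bayraktar and Munk [2] combined the two. Green, Lee and Rothschild [6] argue that tracks profit from misleading forecasts. Those forecasts alter beliefs about the race, whereas our tips do not.

Obeyed tip schemes are Aumann's correlated equilibria [1]. For the continuum we adapt the formulation of Koessler, Scarsini and Tomala [9]. Correlation is known to add nothing beyond mixtures of Nash equilibria in several settings: linear Cournot oligopoly [10], games with a smooth concave potential [12], Ui's class of concave games [15], and nonatomic games with a convex cost potential [9]. Theorem 4.1(i) belongs to this line and uses the same kind of variational inequality.

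Payoff-irrelevant signals can matter in other markets [5, 11, 14]. The closest precedent is Peck and Shell [14], where traders are uncertain about how thick the market will be. Their game already has many Nash equilibria with trade, while ours has one or none. Dickson and Hartley [4] characterize when autarky is the only Nash equilibrium of a bilateral oligopoly. We know of no earlier no-trade threshold for correlated equilibria of a parimutuel pool.

Two of our tools are classical. Weighting and adding obedience constraints is the duality method of Hart and Schmeidler [7]. One construction also uses Waugh's observation that a price-taker can gain from random prices [17]. The general viewpoint is that of information design [3].

## 3. Model Details

There are two outcomes, and $\kappa\in(0,1)$. A *crowd* is a nonzero finite Borel measure $\mu$ on $[0,1]$. Here $\mu(A)$ is the wealth of the diffuse bettors whose probability for Outcome 1 lies in $A$. We call $\mu$ *smooth* if it has a continuous, everywhere positive density, as assumed in [2]. The atomic bettor has belief $q\in[0,1]$ and budget $w>0$. Everyone is risk-neutral.

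Let $d_i$ and $a_i$ be the diffuse and atomic wagers on Outcome $i$, and put
$$B_i=d_i+a_i,\qquad T=B_1+B_2,\qquad P=B_1/T,\qquad \theta=B_1/B_2 .$$
We call $\theta$ the *odds*. A diffuse bettor can abstain (action 0) or back an outcome. With belief $p$, her expected gross returns are
$$r_0=1,\qquad r_1(p,\theta)=\kappa p(1+1/\theta),\qquad r_2(p,\theta)=\kappa(1-p)(1+\theta).$$
Define
$$\psi(p)=\frac{\kappa p}{1-\kappa p},\qquad Z=\psi(q),\qquad Z'=\psi(1-q).$$
Then $r_1>1$ exactly when $\theta<\psi(p)$, and $r_2>1$ exactly when $\theta\,\psi(1-p)>1$. The atomic bettor's expected profit from a wager $b$ is
$$\Phi(b;d)=\kappa(b_1+b_2+d_1+d_2)\left(\frac{q\,b_1}{b_1+d_1}+\frac{(1-q)\,b_2}{b_2+d_2}\right)-b_1-b_2,$$
where $0/0=0$. A wager is *feasible* if $b\ge0$ and $b_1+b_2\le w$.

**Definition 3.1.** A *tip scheme* consists of a random feasible wager $a$ and jointly measurable random functions $f_0,f_1,f_2:[0,1]\to[0,1]$ with sum 1. A fraction $f_i(p)$ of the bettors with belief $p$ is told to take action $i$, so $d_i=\int f_i\,d\mu$. The scheme is a *correlated equilibrium* if:

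1. $B_1,B_2>0$ almost surely;
2. $\mathbb E[f_i(p)\,r_i(p,\theta)]\ge \mathbb E[f_i(p)\,r_j(p,\theta)]$ for all $i,j\in\{0,1,2\}$ and $\mu$-almost every $p$;
3. $\mathbb E\,\Phi(a;d)\ge\mathbb E\,\Phi(b(a);d)$ for every measurable feasible $b(\cdot)$.

Its *revenue* is $(1-\kappa)\mathbb E\,T$. A *Nash equilibrium* is a nonrandom correlated equilibrium.

Condition 1 excludes empty and one-sided pools, and it holds in every equilibrium of [2]. Conditions 2 and 3 say that nobody gains by disobeying after seeing only her own tip.

We use two known results.

**(F1)** ([8]; [2, Proposition 4.2].) If $d_1,d_2>0$, then $\Phi(\cdot\,;d)$ has a unique feasible maximizer. It is $(\min\{w,\sqrt{Zd_1d_2}-d_1\},0)$ if $d_1<Zd_2$, it is $(0,\min\{w,\sqrt{Z'd_1d_2}-d_2\})$ if $d_2<Z'd_1$, and it is $0$ otherwise. This also holds with $w=\infty$.

**(F2)** ([2, Section 4].) A smooth crowd has a Nash equilibrium if and only if $\kappa>1/2$, and it is unique. We mark its quantities with stars. They satisfy $d_1^*,d_2^*>0$ and $1-\kappa<P^*<\kappa$. Beliefs above $P^*/\kappa$ back Outcome 1, beliefs below $1-(1-P^*)/\kappa$ back Outcome 2, and those strictly between abstain. Moreover, $a^*=0$ if and only if $\kappa q\le P^*$ and $\kappa(1-q)\le1-P^*$.

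The *one-outcome rule* additionally requires $b_1b_2=0$ of a feasible wager. By (F1), it does not affect Nash equilibria. We impose it only where we say so.

The function $\Phi$ is homogeneous of degree one in $(b,d)$ and concave in each $b_i$. With $u=d_1/B_1$ and $v=d_2/B_2$, its derivatives at $b=a$ are
$$\begin{aligned}\partial_1\Phi&=(1-\kappa q)\,(Zu/\theta-v)-(1-\kappa)(1-v),\\ \partial_2\Phi&=(1-\kappa(1-q))\,(Z'v\theta-u)-(1-\kappa)(1-u).\end{aligned}\tag{3.1}$$
It is not jointly concave in $b$, so first-order conditions alone do not establish obedience. The next lemma handles this.

**Lemma 3.2.** *Let $0<d_1<Zd_2$, $a^\circ=(\sqrt{Zd_1d_2}-d_1,0)$ and $a_1^\circ<W<\infty$. Suppose that $\Psi_n\to\Phi(\cdot\,;d)$ in $C^1$ on $\{b\ge0: b_1+b_2\le W\}$. Then the maximizers of $\Psi_n$ on this set converge to $a^\circ$, and they have $b_2=0$ for large $n$.*

*Proof.* Convergence follows from (F1) and compactness. By (3.1), $B_1\partial_1\Phi+B_2\partial_2\Phi=-(1-\kappa)T$. Since $\partial_1\Phi=0$ at $a^\circ$, we have $\partial_2\Phi<0$ there. Hence $\partial_2\Psi_n<0$ near $a^\circ$ for large $n$. ∎

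## 4. Theoretical Results

We begin with the crowds considered in [2].

**Theorem 4.1.** *Let $\mu$ be smooth and $\kappa>1/2$.*

*(i) If $a^*=0$, every correlated equilibrium coincides almost surely with the Nash equilibrium.*

*(ii) Suppose that $0<a_1^*+a_2^*<w$, and let $1<\rho<w/(a_1^*+a_2^*)$. There is a measure $\nu$ of mass $2(\rho-1)(d_1^*+d_2^*)$ such that $\mu+\nu$ is smooth, has the same Nash wagers as $\mu$, and has a correlated equilibrium with more than $\rho$ times the Nash revenue.*

The added mass is arbitrarily small when $\rho$ is close to 1. The scheme in (ii) lets turnout depend on two coin tosses, only one of which the atomic bettor sees. It is constructed in Appendix A. We make no claim about the case in which she stakes her whole budget.

*Proof of (i).* Let $r_i^*(p)$ be the Nash returns and $j=j(p)$ the Nash action. Put $\xi_0=1$, $\xi_1=P^*/P$ and $\xi_2=(1-P^*)/(1-P)$, so that $r_i=r_i^*\xi_i$. Sum Condition 2 over $i$ with the deviation $j(p)$, divide by $r_j^*\ge1$, and integrate. This gives
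$$L:=\mathbb E\int\sum_{i=0}^2 f_i\,\xi_i\Big(1-\frac{r_i^*}{r_j^*}\Big)d\mu\ \le\ \mathbb E\sum_{i=1}^2(d_i-d_i^*)(\xi_i-1).$$
The rearrangement is legitimate because $d_i\xi_i\le T$ is bounded.

We have $\sum_iB_i(\xi_i-1)=0$, and (F2) gives $\Phi(a;d)\le\sum_ia_i(\xi_i-1)$. Therefore $\sum_i d_i(\xi_i-1)\le-\Phi(a;d)$. Computing the remaining sum with $d_i^*=B_i^*$, we obtain
$$L+T^*\,\mathbb E\,\frac{(P-P^*)^2}{P(1-P)}+\mathbb E\,\Phi(a;d)\le0 .$$
All three terms are nonnegative, the last because the atomic bettor may abstain. Thus $L=0$. The Nash action is strictly best at all but two beliefs, so almost surely it is recommended to almost every bettor. Hence $d=d^*$, and (F1) forces $a=0$. ∎

Now let $\mu$ be any crowd, and let $\ell$ and $h$ be the smallest and largest points of its support. We assume that $\ell<1$ and $h>0$, so the crowd is not unanimously certain. Put
$$X=\psi(h),\qquad Y=\psi(1-\ell),\qquad \kappa_N=\frac1{1+h-\ell}.$$
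Then $XY<1$ if and only if $\kappa<\kappa_N$.

There is no Nash equilibrium in this range. By (3.1), an atomic bettor who is alone on an outcome gains by reducing her stake, so a Nash equilibrium has $d_1,d_2>0$. This requires $1/Y\le\theta\le X$, which is impossible.

After exchanging the outcomes if necessary, we may assume that $q\ge\ell$.

**Theorem 4.2.** *Let $\ell<1$, $h>0$, $q\ge\ell$ and $\kappa<\kappa_N$. Put $\tau=1+\sqrt{1-XY}$.*

*(i) With or without the one-outcome rule, a correlated equilibrium can exist only if*
$$YZ>\tau^2.\tag{4.1}$$

*(ii) If $q=1$, or if the one-outcome rule is imposed, a correlated equilibrium exists if and only if (4.1) holds.*

*(iii) Without either assumption, a correlated equilibrium exists if $YZ>\tau^3/(XY)$.*

*Whenever (ii) or (iii) gives existence, there is $c>0$ such that every crowd in some weak neighborhood of $\mu$ has a correlated equilibrium with revenue at least $c$.*

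The conditions involve neither the budget $w$ nor the shape of $\mu$ between $\ell$ and $h$.

Here is the intuition for (4.1). By (3.1), the atomic bettor wants a share $s$ of the tickets on Outcome 1 when the odds are $Z(1-s)$. The crowd accepts odds up to $X$. If each could be charged separately, the odds could rise to
$$(1-s)X+sZ(1-s)=(1-s)(X+Zs).$$
Backers of Outcome 2 profit when the odds exceed $1/Y$. For $XY<1$, condition (4.1) is equivalent to
$$\max_{0\le s\le1}\,(1-s)(X+Zs)>1/Y.\tag{4.2}$$
When $Z>X$, the maximum is at $s=(Z-X)/(2Z)$. This is half the share she would take at odds $X$, as with a monopolist facing linear demand.

The proof, in Appendix B, shows that tips can implement this discrimination under the assumptions of (ii). It also shows that no scheme does better, even one that asks the atomic bettor to back both outcomes.

When $q<1$ and two-sided wagers are allowed, we do not know the exact threshold. We can still say precisely when tips extend the range of viable takes.

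**Corollary 4.3.** *Let $\ell<1$ and $h>0$, and allow two-sided wagers. Let $S$ be the set of $\kappa<\kappa_N$ for which a correlated equilibrium exists.*

*(i) If $q\in[\ell,h]$, then $S$ is empty. Otherwise $S$ contains an interval with right endpoint $\kappa_N$.*

*(ii) If $\ell<h<1$, then as $q\downarrow h$,*
$$\kappa_N-\inf S\ \sim\ \frac{\kappa_N\,(q-h)^2}{4h(1-\ell)}.$$

*Proof.* If $q\in[\ell,h]$, then $YZ\le XY<1$, so (4.1) fails. If $q>h$, then $Z/X\ge q/h>1$, while $XY$ and $\tau$ tend to 1 as $\kappa\uparrow\kappa_N$. Theorem 4.2(iii) therefore applies near $\kappa_N$. The case $q<\ell$ is symmetric. Part (ii) is proved in Appendix C. ∎

Bayraktar and Munk also let the house choose its take. That choice is no substitute for tips, even for smooth crowds.

**Corollary 4.4.** *For every $q\in[0,1]$, $w>0$ and $N>0$, there are a smooth crowd of mass 1 and a take at which some correlated equilibrium earns more than $N$ times the supremum of the Nash revenue over all takes.*

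*Proof.* Choose $p\in(0,1)$ with $p\ne q$, and smooth probability measures $\mu_n$ converging weakly to $\delta_p$. As in the last proof, Theorem 4.2(iii) applies to $\delta_p$ for some $\kappa<1$. So $\mu_n$ has a correlated equilibrium with revenue at least $c>0$ for all large $n$.

It remains to show that the Nash revenue tends to zero uniformly in $\kappa$. Fix $\gamma\in(0,1)$, and let $\varepsilon_n\to0$ be the $\mu_n$-mass farther than $\gamma/2$ from $p$. If $1-\kappa\le\gamma$, the revenue is at most $\gamma(1+w)$. Otherwise the two cutoffs in (F2) are more than $\gamma$ apart, so $d_i^*\le\varepsilon_n$ for some $i$. Then (F2) and (F1) give
$$(1-\kappa)T^*<B_i^*\le\sqrt{\varepsilon_n/\gamma}.$$
Let $n\to\infty$ and then $\gamma\to0$. ∎

Finally, high rollers are often said to bet faster than other players, a feature left aside in [2]. Seeing the crowd's totals is useless in a pure Nash equilibrium. Here it matters.

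**Corollary 4.5.** *Under the hypotheses of Theorem 4.2, suppose that $w\ge\mu([0,1])\sqrt{\kappa/(1-\kappa)}$. Then there is no correlated equilibrium in which $a$ is almost surely a best response to the realized $d$.*

*Proof.* Suppose there is one. Then $Z>X>0$ by (4.1), and $d_1,d_2>0$ almost surely by (3.1). The budget never binds, so (F1) gives $u/v=k(\theta)$, where
$$k(\theta)=\min\{1,\theta/Z\}\max\{1,Z'\theta\}$$
is positive and nondecreasing. Comparing each diffuse tip with abstention, as in Step 1 of Appendix B, yields
$$\mathbb E[d_2k(\theta)(X-\theta)]\ge0,\qquad \mathbb E[d_2(Y\theta-1)]\ge0.$$
Since $k(\theta)(X-\theta)\le k(X)(X-\theta)$, we get $X\,\mathbb E\,d_2\ge\mathbb E[d_2\theta]\ge\mathbb E\,d_2/Y$. This contradicts $XY<1$. ∎

## 5. Numerical Results

**Example 5.1.** Let the crowd have wealth 4000 and common belief $1/2$. Take $q=1$, $w\ge1000$ and $\kappa=0.9$. There is no Nash equilibrium. The house draws one of three states and assigns the tips at random within the crowd, always with $a_2=0$.

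| State | Probability | $d_1$ | $d_2$ | $a_1$ | $P$ |
|---|---|---|---|---|---|
| Crowded | 4/60 | 1000 | 3000 | 1000 | 2/5 |
| Thin | 23/60 | 0 | 500 | 1000 | 2/3 |
| Quiet | 33/60 | 4 | 81 | 50 | 2/5 |

The atomic bettor never gains from backing Outcome 2. Her marginal profits on Outcome 1 in the three states are $0.575$, $-0.1$ and $0$. Since $4(0.575)=23(0.1)$, concavity shows that she obeys both of her tips.

A diffuse bettor's expected profits per unit on the two outcomes are $(0.125,-0.25)$ when $P=2/5$, and $(-0.325,0.35)$ when $P=2/3$. Conditioning on her tip gives the following values, rounded to three decimals.

| Tip | Profit from Outcome 1 | Profit from Outcome 2 |
|---|---|---|
| Back Outcome 1 | 0.125 | −0.250 |
| Back Outcome 2 | −0.073 | 0.014 |
| Abstain | −0.048 | −0.020 |

Obedience is strictly optimal. The expected pool is about 983, and the house earns about 98.

**Example 5.2.** Keep the beliefs of Example 5.1 and vary the take. Condition (4.1) becomes
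$$16\kappa^3-63\kappa^2+80\kappa-32>0.$$
Tips therefore sustain betting exactly when the take is below a critical value of about $18.7\%$. If the diffuse beliefs instead range over $[0.45,0.55]$, Nash equilibria disappear above a take of $1/11\approx9.1\%$. Correlated equilibria survive up to about $21.7\%$.

## Appendix A. Proof of Theorem 4.1(ii)

By symmetry, assume that $a_1^*>0$. Then (F1) gives $u^*=\theta^*/Z\in(0,1)$. Put $s^*=1-u^*$. Choose $\rho'\in(\rho,2\rho-1)$ with $\rho'a_1^*<w$, and choose $\lambda\in(u^*/s^*,1/s^*)$.

**Step 1: The totals.** Let $\sigma$ and $\zeta$ be independent fair signs. For small $\delta>0$, set $a_2=0$ and
$$a_1=\rho'a_1^*(1+\delta\sigma),\qquad \theta=\theta^*e^{\delta^2(\lambda\sigma-\zeta)},\qquad u=\frac{\theta}{Z}(1+\delta\zeta).$$
The totals $d_1=a_1u/(1-u)$ and $d_2=a_1/((1-u)\theta)$ produce exactly these values of $\theta$ and $u$. Expanding,
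$$\frac{d_1}{\rho'd_1^*}=1+\delta\Big(\sigma+\frac{\zeta}{s^*}\Big)+O(\delta^2),\qquad \frac{d_2}{\rho'd_2^*}=1+\delta\Big(\sigma+\frac{u^*\zeta}{s^*}\Big)+O(\delta^2).$$
Up to positive constant factors and errors $O(\delta^4)$, we have
$$\operatorname{Cov}(d_1,1/\theta)=\delta^3(1/s^*-\lambda),\qquad \operatorname{Cov}(d_2,\theta)=\delta^3(\lambda-u^*/s^*).$$
Both covariances are positive for small $\delta$. Also $\mathbb E\,T\to\rho'T^*>\rho T^*$ as $\delta\to0$.

**Step 2: The atomic bettor obeys.** Her tip reveals only $\sigma$. By (3.1), $\partial_1\Phi=(1-\kappa q)\delta\zeta$, which has conditional mean zero. By concavity, her tip is optimal among wagers with $b_2=0$. Her conditional payoff converges in $C^1$ to $\Phi(\cdot\,;\rho'd^*)$. By Lemma 3.2, her tip is therefore globally optimal for small $\delta$.

**Step 3: The crowd obeys.** Define $p_i$ by $\mathbb E\,r_i(p_i,\theta)=1$ for $i=1,2$. As $\delta\to0$, these beliefs tend to the two cutoffs in (F2). In every state, tell the bettors of $\mu$ to back Outcome 1 if $p>p_1$, to back Outcome 2 if $p<p_2$, and to abstain otherwise. These constant tips are obeyed, and they produce constant totals $e_i\to d_i^*$.

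Add mass $m_i=2(\rho-1)d_i^*$ at belief $p_i$. Tell a fraction $g_i=(d_i-e_i)/m_i$ of it to back Outcome $i$, and tell the rest to abstain. Since $1<\rho'<2\rho-1$, we have $0<g_i<1$ for small $\delta$. The covariances in Step 1 give
$$\mathbb E[g_i(r_i(p_i,\theta)-1)]>0>\mathbb E[(1-g_i)(r_i(p_i,\theta)-1)].$$
The other outcome returns less than 1 to these bettors in every state. They therefore obey strictly.

**Step 4: The Nash equilibrium is unchanged.** The odds are nonconstant, and $\mathbb E\log\theta=\log\theta^*$. Jensen's inequality gives $\mathbb E\,\theta>\theta^*$ and $\mathbb E[1/\theta]>1/\theta^*$. Thus $r_i(p_i,\theta^*)<1$, and the added bettors strictly prefer to abstain at the Nash odds.

These strict inequalities persist near $p_i$. We may therefore spread each added mass into a continuous density, which defines $\nu$. Where $\mu$ and $\nu$ overlap, average the two sets of tips in proportion to the densities. Condition 2 is linear, so it is preserved. The original Nash strategies remain an equilibrium for $\mu+\nu$, and it is unique by (F2). ∎

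## Appendix B. Proof of Theorem 4.2

Put $x=XY\in(0,1)$ and $z=YZ$. The maximum of $(1-s)(x+zs)$ on $[0,1]$ is $x$ if $z\le x$, and $(x+z)^2/(4z)$ otherwise. Since $1-\sqrt{1-x}\le\sqrt x$, it exceeds 1 exactly when $\sqrt z>\tau$. This proves the equivalence of (4.1) and (4.2).

Steps 1–4 prove (i). Suppose that a correlated equilibrium exists although
$$(1-s)(x+zs)\le1\quad\text{for all }s\in[0,1].\tag{B.1}$$
Define
$$\beta_1=YB_1,\qquad \beta_2=B_2,\qquad \eta=Ya_1-a_2=(1-u)\beta_1-(1-v)\beta_2 .$$
The atomic bettor knows $\eta$ once she sees her tip.

**Step 1: Two constraints from the crowd.** Compare a tip to back Outcome 1 with abstention, bound $p$ by $h$, and integrate. This gives $\mathbb E[u(XB_2-B_1)]\ge0$. Likewise, $\mathbb E[v(YB_1-B_2)]\ge0$. Equivalently,
$$\mathbb E[u(x\beta_2-\beta_1)]\ge0,\qquad \mathbb E[v(\beta_1-\beta_2)]\ge0.\tag{B.2}$$

**Step 2: Two constraints from the atomic bettor.** Write $\eta^\pm=\max\{\pm\eta,0\}$. For $0<\varepsilon\le1/2$, she may lower $a_1$ by $\varepsilon\eta^+/Y\le\varepsilon a_1$, or lower $a_2$ by $\varepsilon\eta^-\le\varepsilon a_2$. Both deviations respect the one-outcome rule. By (3.1), their difference quotients are uniformly bounded. Dominated convergence gives $\mathbb E[\eta^+\partial_1\Phi]\ge0$ and $\mathbb E[\eta^-\partial_2\Phi]\ge0$.

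Since $q\ge\ell$, we have $Z'\le Y$. Hence (3.1) yields
$$\mathbb E\Big[\eta^+\Big(zu\frac{\beta_2}{\beta_1}-v\Big)\Big]\ge0,\qquad \mathbb E\Big[\eta^-\Big(v\frac{\beta_1}{\beta_2}-u\Big)\Big]\ge0.\tag{B.3}$$
Because of the final terms in (3.1), equality in the first requires $v=1$ almost surely on $\{\eta>0\}$. Equality in the second requires $u=1$ almost surely on $\{\eta<0\}$.

**Step 3: A pointwise inequality.** Let $H$ be the sum of the four integrands in (B.2) and (B.3). We claim that $H\le0$.

Suppose first that $\eta\ge0$. Put $s=\eta/\beta_1\in[0,1]$ and $t=\beta_2/\beta_1$. Then
$$1-s=u+(1-v)t,\qquad H/\beta_1=ut(x+zs)-u+v(1-s-t).$$
These imply
$$(1-s)\frac H{\beta_1}=-(1-v)(t-1+s)^2-ut\big[1-(1-s)(x+zs)\big].\tag{B.4}$$
Indeed, the two sides differ by $(t-1+s)\,[u+(1-v)t-(1-s)]=0$. If $s<1$, then (B.1) gives $H\le0$. If $s=1$, then $u=0$, $v=1$ and $H=-\beta_2<0$.

Now suppose that $\eta<0$. Then $H+(1-x)u\beta_2$ is the expression just treated, with the outcomes exchanged and with $x$ and $z$ replaced by 1. Since $(1-s)(1+s)\le1$, the same argument gives
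$$H\le-(1-x)u\beta_2.\tag{B.5}$$

**Step 4: Equality is impossible.** Steps 1–3 show that $H=0$ almost surely and that equality holds in (B.3).

On $\{\eta<0\}$ we have $u=1$, so $H<0$ by (B.5). This event is null.

On $\{\eta=0\}$, identity (B.4) forces $u=0$. Hence $(1-v)t=1$, and (B.4) then forces $t=1$ and $v=0$. The atomic bettor is alone in the pool and loses money. She could abstain whenever $\eta=0$, so this event is also null.

Thus $\eta>0$ and $v=1$ almost surely, and $u=1-s>0$. By (B.4), $s$ attains equality in (B.1). The left side of (B.1) is a concave polynomial with value $x<1$ at zero, so there is at most one such point. Hence $u$ is a positive constant. Now (B.2) gives
$$x\,\mathbb E\beta_2\ge\mathbb E\beta_1\ge\mathbb E\beta_2>0,$$
which contradicts $x<1$. This proves (i).

**Step 5: Reduction of existence to a finite pattern.** Assume from now on that $z>1$. A *pattern* is a finite list of weights $\lambda_k>0$ and totals $d^k\in(0,\infty)^2$ with two properties.

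First, $(1,0)$ maximizes $\sum_k\lambda_k\Phi(b;d^k)$ over $b\ge0$, subject to the one-outcome rule if it is imposed.

Second, put $\theta_k=(1+d_1^k)/d_2^k$ and
$$R_{ij}(p)=\frac{\sum_k\lambda_kd_i^k\,r_j(p,\theta_k)}{\sum_k\lambda_kd_i^k}.$$
This is the return from action $j$ given tip $i$. We require
$$R_{11}(h)>\max\{1,R_{12}(h)\},\qquad R_{22}(\ell)>\max\{1,R_{21}(\ell)\}.\tag{B.6}$$

We show that a pattern yields correlated equilibria, with a common positive revenue, for all crowds near $\mu$. Normalize $\sum_k\lambda_k=1$.

Choose $\bar\theta\in(X,1/Y)$, so that $\bar\theta<Z$. The *quiet state* has $d=(\bar\theta^2/Z,1)$ and $a=(\bar\theta-\bar\theta^2/Z,0)$. By (F1), $a$ is the unconstrained best response. The odds are $\bar\theta$, so every belief in $[\ell,h]$ strictly prefers to abstain.

With probability $\varepsilon\lambda_k$, use $a=(\alpha,0)$ and $d=\alpha d^k$. With probability $1-\varepsilon$, use the quiet state multiplied by $\alpha\varepsilon^2$. The quiet state then has almost all of the probability and almost none of the expected money. Fix $\varepsilon$ so small that (B.6) holds for this enlarged list, and that
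$$\varepsilon\sum_k\lambda_k\big(r_j(p,\theta_k)-1\big)^++\frac{1-\varepsilon}2\big(r_j(p,\bar\theta)-1\big)<0\tag{B.7}$$
for $j=1,2$ and $p\in[\ell,h]$. These conditions do not involve $\alpha$.

Choose a relatively open set $U\supset[\ell,h]$ on which (B.7) holds. Inside it, choose relatively open sets $U_1\ni h$ and $U_2\ni\ell$ on whose closures the respective inequalities of (B.6) hold. Both have positive $\mu$-measure. Fix $\alpha$ so small that $a$ is feasible and $4d_i<\mu(U_i)$ in every state.

Finally, choose $e>0$ smaller than every $d_i$. Take it so small that (B.6) persists on $U_1$ and $U_2$ when the weights $d_i$ are replaced by $d_i-e_i$, for any constants $e_i\in[0,e]$.

Let $\mu'$ be a crowd with $\mu'(U^c)<e$ and with $\mu'(U_i)>4d_i$ in every state. These conditions define a weak neighborhood of $\mu$. Assign tips as follows.

- Each belief outside $U$ always receives an action maximizing its unconditional expected return. These bettors obey, and they contribute constant totals $e_i\le e$.
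- In each state, a fraction $(d_i-e_i)/\mu'(U_i)<1/4$ of the bettors at each belief in $U_i$ is told to back Outcome $i$. They obey by (B.6).
- Everyone else is told to abstain. Since $1/2\le f_0\le1$ on $U$, they obey by (B.7).

The totals are exactly those prescribed. The atomic bettor's tip is optimal conditional on the pattern, and also conditional on the quiet state. We have a correlated equilibrium whose revenue does not depend on $\mu'$.

**Step 6: A pattern for (ii).** Assume (4.1), and let $s=(Z-X)/(2Z)$. Then $Z(1-s)>X$ and $(1-s)(X+Zs)>1/Y$. For $\theta_0\in(0,X)$ and small $\delta>0$, take
$$d^0=\Big(\frac{1-s}s,\frac1{s\theta_0}\Big),\quad\lambda_0=1,\qquad d^1=(\delta^2,\delta),\quad\lambda_1=\frac{Z(1-s)/\theta_0-1}{1-Z\delta^3/(1+\delta^2)^2}>0 .$$
By (3.1), the weighted derivative in $b_1$ vanishes at $(1,0)$. By concavity, this wager is optimal among those with $b_2=0$.

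If $q=1$, then $\partial_2\Phi<0$ everywhere, so it is globally optimal. Under the one-outcome rule, the remaining wagers are $(0,b_2)$. These are unprofitable in both states, because $Z'd_1^k/d_2^k\le XY<1$ for small $\delta$.

It remains to check (B.6). As $\delta\to0$,
$$R_{11}(h)\to r_1(h,\theta_0)>1,\qquad R_{12}(h)\to r_2(h,\theta_0)<1.$$
Under the weights $\lambda_kd_2^k$, the mean of $1/\theta$ tends to $1/\theta_0$. The mean of $\theta$ tends to
$$s\theta_0\Big(\frac1s+\frac{Z(1-s)}{\theta_0}-1\Big)=(1-s)(\theta_0+Zs).$$
As $\theta_0\uparrow X$, the resulting limit of $R_{22}(\ell)$ tends to a number above 1. The limit of $R_{21}(\ell)$ tends to $r_1(\ell,X)\le1$. Choosing $\theta_0$ near $X$, and then $\delta$ small, gives a pattern.

**Step 7: Patterns with a rare large turnout.** When $q<1$, the thin state of Step 6 tempts the atomic bettor to hedge. We use instead a state that is too rare to matter to her.

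Let $0<\theta_0<\theta_1<Z$ and $m>0$. Put
$$D^0=(m\theta_0,m),\qquad D^1=(\theta_1^2/Z,1).$$
*Suppose that (B.6) holds when $R_{ij}$ is computed from the weights $D_i^k$ and the odds $\theta_k$. Then a pattern exists.*

To see this, give $D^1$ weight 1 and $nD^0$ weight $1/n$. By homogeneity, the atomic bettor maximizes
$$\Psi_n(b)=\Phi(b;D^1)+\Phi(b/n;D^0).$$
We have $\Psi_n(0)=0$ and $\Phi(b;d)\le d_1+d_2-(1-\kappa)(b_1+b_2)$. So maximizers exist and are uniformly bounded. On bounded sets, $\Psi_n\to\Phi(\cdot\,;D^1)$ in $C^1$.

For large $n$, Lemma 3.2 gives a maximizer $(\alpha_n,0)$ with $\alpha_n\to\theta_1-\theta_1^2/Z>0$. The odds in the two states tend to $\theta_0$ and $\theta_1$, so (B.6) holds for large $n$. Dividing all wagers by $\alpha_n$ gives a pattern.

**Step 8: A pattern for (iii).** The hypothesis says that $y=(xz)^{1/3}>\tau$, which implies $y+x/y>2$. Take
$$\theta_0=X/y,\qquad\theta_1=y/Y.$$
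Then $\theta_0<X<1/Y<\theta_1$ and $\theta_0=\theta_1^2/Z$, so $\theta_1<Z$. The vectors $D^0$ and $D^1$ are proportional. Both tips therefore induce the same distribution of odds, and we write $R_j$ for $R_{ij}$.

For $m=1$, the means of $\theta$ and $1/\theta$ are
$$\frac{y+x/y}{2Y}>\frac1Y\qquad\text{and}\qquad\frac{y+x/y}{2X}>\frac1X .$$
Thus $R_1(h)>1$ and $R_2(\ell)>1$. As $m$ runs from 0 to $\infty$, $R_1(h)$ increases from a value below 1, and $R_2(\ell)$ decreases to a value below 1. Hence some $m$ gives $R_1(h)=R_2(\ell)>1$.

For this $m$, we have $R_1(h)\ge R_2(h)$ and $R_1(\ell)\le R_2(\ell)$. So some $\bar p\in[\ell,h]$ satisfies $R_1(\bar p)=R_2(\bar p)$. We now perturb the construction so that $\bar p$ strictly prefers whichever outcome is recommended.

The function $\Delta(\theta)=r_1(\bar p,\theta)-r_2(\bar p,\theta)$ is strictly decreasing, and $m\Delta(\theta_0)=-\Delta(\theta_1)>0$. For $\theta_0'$ slightly above $\theta_0$, choose $m'$ with
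$$\frac{\theta_0}{\theta_0'}\,|\Delta(\theta_1)|<m'\Delta(\theta_0')<|\Delta(\theta_1)|.$$
With $(\theta_0',m')$ in place of $(\theta_0,m)$, the left inequality says that $R_{11}(\bar p)>R_{12}(\bar p)$. The right one says that $R_{22}(\bar p)>R_{21}(\bar p)$. By monotonicity in the belief, these hold at $h$ and $\ell$, respectively.

As $\theta_0'\downarrow\theta_0$, we have $m'\to m$, so $R_{11}(h)$ and $R_{22}(\ell)$ stay above 1. This is (B.6), and Steps 7 and 5 complete the proof. ∎

## Appendix C. Proof of Corollary 4.3(ii)

Keep the notation $x=XY$ and $z=YZ$, and put $\varepsilon=Z/X-1$. Direct calculation gives
$$1-x=\frac{1-\kappa/\kappa_N}{(1-\kappa h)(1-\kappa(1-\ell))},\qquad\varepsilon=\frac{q-h}{h(1-\kappa q)}.$$
Thus $\varepsilon\to0$ uniformly in $\kappa<\kappa_N$ as $q\downarrow h$, and $x\to1$ forces $\kappa\to\kappa_N$. In that limit,
$$\frac{1-x}{\varepsilon^2}\sim\frac{h(1-\ell)(\kappa_N-\kappa)}{\kappa_N(q-h)^2}.\tag{C.1}$$
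If $\kappa\in S$, then (4.1) gives $1+\varepsilon>\tau^2/x>1+2\sqrt{1-x}$. Hence $1-x<\varepsilon^2/4$, and (C.1) gives the upper bound on $\kappa_N-\inf S$.

For the lower bound, fix $c\in(0,1/4)$. For $q$ near $h$, continuity lets us choose $\kappa$ with $1-x=c\varepsilon^2$. Then $z=1+\varepsilon+O(\varepsilon^2)>1$.

We apply Step 7 of Appendix B with $\theta_1=uZ$, where $u=1-\varepsilon/2$. For $\theta_0$, take a fixed number strictly between the values of $\psi(\ell)$ and $\psi(h)$ at $\kappa_N$. Since $\ell<h$, both odds lie in $(\psi(\ell),1/\psi(1-h))$ for $q$ near $h$. Therefore $R_{12}(h)<1$ and $R_{21}(\ell)<1$.

The remaining conditions, $R_{11}(h)>1$ and $R_{22}(\ell)>1$, read
$$m(x-Y\theta_0)>u(zu-x),\qquad zu-1>m(1-Y\theta_0).$$
For $q$ near $h$, some $m>0$ satisfies both provided that
$$(zu-1)\Big(1-u-\frac{1-x}{1-Y\theta_0}\Big)>u(1-x).$$
The left side is asymptotic to $\varepsilon^2/4$ and the right side to $c\varepsilon^2$. So $\kappa\in S$ for $q$ near $h$, by Steps 7 and 5. Letting $c\uparrow1/4$ in (C.1) finishes the proof. ∎
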